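# Semi-global Output Feedback Stabilization of Non-Minimum Phase Normal Forms with Large Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-input single-output systems in normal form that are linear in the internal state and may have unstable zero dynamics. The internal dynamics depend affinely on an unknown constant parameter from a known compact set. The drift and the positive control coefficient of the external dynamics are unknown and may vary arbitrarily fast. They must obey known bounds, of any size, and the external dynamics must be linear and time-invariant on the zero dynamics manifold. We prove that a single output feedback can stabilize the whole family, semi-globally and exponentially, if and only if the internal dynamics can be steered to zero exponentially, uniformly in the parameter, and a linear detectability condition holds at the origin. No ISS, Riccati or small-gain assumption is made. The controller is hybrid and tolerates small disturbances and noise. When only asymptotic steering is possible and the matrix multiplying the internal state is known, we obtain asymptotic stabilization of the undisturbed system. An example shows that smooth time-invariant controllers cannot achieve the same robustness.

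## 1. Introduction

For a minimum phase system, high-gain output feedback can dominate matched uncertainty of any size. Unstable zero dynamics change the picture. The internal state must then be estimated, and it reaches the output through the very equation that contains the uncertainty. Isidori [1] reduced semi-global stabilization of such systems to the stabilization of an auxiliary system, and [2], [3] developed this reduction. These papers allow uncertainty, but they assume that a robust stabilizer of the auxiliary system is available.

Other results restrict the uncertainty or the plant. Paper [4] treats uncertain non-minimum phase systems by a small-gain design. Paper [5] allows rapid time variation in linear plants of relative degree one with a single uncertain scalar. Paper [6] treats relative degree one, with known linear internal dynamics and a known high-frequency gain. For exactly known models that are observable at the target, [7] and [8] achieve semi-global stabilization by hybrid feedback, for state-affine and analytic systems respectively.

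Our starting point is the work of Boker and Khalil [9] on systems that are linear in the internal state. They obtain semi-global stabilization by combining an extended high-gain observer with an extended Kalman filter. Their Theorem 1 requires an exact model, a state feedback that is input-to-state stable (ISS) with respect to errors in the internal state, and uniform bounds on two Riccati equations along closed-loop trajectories.

In this work we remove all three requirements for input-affine systems in normal form. The internal dynamics may contain unknown parameters. The external dynamics may contain unknown time-varying nonlinearities of any prescribed size, provided these vanish on the zero dynamics manifold. We give necessary and sufficient conditions for semi-global exponential stabilization, and these conditions do not involve the size of the unknown nonlinearities. The price is a hybrid controller. Paper [9] also allows a more general dependence on the control and proves a trajectory recovery property, and we address neither.

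The design rests on a simple observation. While high-gain feedback holds the output near zero, the unknown nonlinearities are nearly absent, and the control signal itself measures the internal state. The controller alternates between such measurements and steering of the internal state.

Several ingredients come from earlier work:

- Reading a signal from the control that enforces a constraint is Utkin's equivalent control idea [10].
- Alternating observation and control goes back to [11], [12].
- Combining certainty equivalence with detectability follows [13], and batch identification with finitely many updates is used in [14] for state feedback.
- Chain conditions were used to bound the number of identification experiments in [15].

Section 2 states the assumptions and proves three lemmas. Section 3 describes the controller and proves the two theorems. Section 4 revisits the example of [9], and Section 5 concludes.

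## 2. Preliminaries

### 2.1 Problem Formulation

The plant is

$$\dot\eta=A_1(\xi,p)\eta+\phi_0(\xi,p)+w_1,\tag{1}$$
$$\dot\xi=A\xi+B[f(t,x)+g(t,x,u)u+w_2],\tag{2}$$
$$y=C\xi+w_3.\tag{3}$$

Here $x=(\eta,\xi)\in\mathbb R^m\times\mathbb R^\rho$, the signals $u$ and $y$ are scalar, and $(A,B,C)$ is a chain of $\rho$ integrators. The constant $p$ is an unknown element of a known compact set $\mathcal P\subset\mathbb R^l$. The disturbance $w=(w_1,w_2,w_3)$ is measurable, and $\|w\|=\sup_t|w(t)|$.

**Assumption 1.** The functions $A_1$, $\phi_0$ and a row vector $c(p)$ are known and affine in $p$. Their coefficients are locally Lipschitz in $\xi$, and $\phi_0(0,p)=0$ for all $p\in\mathbb R^l$. The functions $f$ and $g$ are unknown, measurable in $t$ and continuous in the other arguments. For an unknown constant $b$ and a known nondecreasing function $M\ge1$,

$$\frac1{M(|x|)}\le g\le M(|x|),\qquad |f-b\,c(p)\eta|+|g-b|\le M(|x|)\,|\xi|.\tag{4}$$

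A plant $(p,f,g)$ with these properties is called *admissible*. Note that $1/M(0)\le b\le M(0)$. We seek one controller, driven by $y$, that stabilizes all admissible plants. Solutions are understood in the sense of Carathéodory, and our estimates hold for all of them.

**Remark 1.** The function $M$ is arbitrary, but some structure is unavoidable. An arbitrary perturbation of size $M|\eta|$ could cancel $bc\eta$ and hide the zero dynamics. Nor can $u$ be allowed freely in (1). The system $\dot\eta=\eta+u$, $\dot\xi=\eta+\delta\xi+u$, $y=\xi$ is controllable and observable for $\delta=1$, whereas for $\delta=0$ it conserves $\eta-\xi$.

Throughout, $A_0(p)=A_1(0,p)$. The letter $k$ without a subscript denotes a positive constant that may change from line to line.

### 2.2 State Feedback

If $\xi$ followed a reference $r$ exactly and $w=0$, the plant would reduce to the auxiliary system

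$$\dot\eta=A_1(r,p)\eta+\phi_0(r,p),\qquad \dot r=Ar+Bv,\tag{5}$$

with input $v$. This system does not involve $f$ or $g$.

**Assumption 2.** For every $R>0$ there are $K,\lambda>0$ with the following property. For each $p\in\mathcal P$ and $|\theta|\le R$, there is a measurable input $v$ for which the solution of (5) from $(\theta,0)$ satisfies

$$|\eta(t)|+|r(t)|+|v(t)|\le Ke^{-\lambda t}|\theta|,\qquad t\ge0.\tag{6}$$

This can be verified one parameter value at a time.

**Lemma 1.** *Suppose that for each $p\in\mathcal P$ a locally Lipschitz feedback $v=\gamma_p(\eta,r)$ makes the origin of (5) globally asymptotically and locally exponentially stable. Then Assumption 2 holds.*

*Proof.* Fix $p$ and $R$, and write $X=(\eta,r)$. There are $T$ and $k$ such that $|X(0)|\le R$ implies $|X(T)|\le|X(0)|/4$ and $|X(t)|\le k|X(0)|$ on $[0,T]$.

Replace $p$ by $p'$ in (5) but keep $\gamma_p$. On bounded sets this changes the vector field by at most a constant times $|p'-p||X|$. For $p'$ near $p$, Gronwall's inequality therefore gives the same bounds with $1/2$ and $2k$ in place of $1/4$ and $k$. Iterating, and using $\gamma_p(0)=0$, we obtain (6) on a neighborhood of $p$. Finitely many such neighborhoods cover $\mathcal P$. $\square$

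### 2.3 Virtual Output

If $\xi\equiv0$ and $w=0$, then (2) and (4) force $u=-c(p)\eta$. Thus $c(p)\eta$ is a virtual output of the zero dynamics $\dot\eta=A_0(p)\eta$.

**Assumption 3.** The pair $(A_0(p),c(p))$ is detectable for every $p\in\mathcal P$.

**Remark 2.** Consider a system of [9] in input-affine normal form, so that $f=C_1(\xi)\eta+a_0(\xi)$ and, after a change of sign of $u$ if necessary, $g=g(\xi)>0$. It satisfies Assumption 1 with $\mathcal P$ a single point, $b=g(0)$ and $c=C_1(0)/b$. The Riccati assumption of [9], applied along the equilibrium solution, makes $\dot{\tilde\eta}=[A_0-L(t)C_1(0)]\tilde\eta$ exponentially stable for some $L(t)$. The unobservable modes are then stable, so Assumption 3 holds.

Choose $h>0$ so that $1/h$ is an integer, $mh\le1$, and the eigenvalues of $hA_0(p)$ have modulus less than one for all $p\in\mathcal P$. Let $O(p)$ be the $m\times m$ matrix with rows

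$$c(p)\int_{-ih}^{-(i-1)h}e^{A_0(p)\sigma}d\sigma,\qquad i=1,\dots,m.\tag{7}$$

**Lemma 2.** *Let Assumptions 1 and 3 hold.*

*(a) There is an invertible matrix $\Gamma(p)$, continuous in $p$, such that $O(p)e^{A_0(p)}=\Gamma(p)O(p)$.*

*(b) There are $k_1\ge1$ and $\lambda_0,\delta_0>0$ with the following property. If $p\in\mathcal P$, $d\ge0$ and $|\dot\eta-A_0(p)\eta|\le\delta_0|\eta|+d$ almost everywhere on $[0,T]$, then*

$$|\eta(T)|\le k_1\left(e^{-\lambda_0T}|\eta(0)|+d+|O(p)\eta(T)|\right).\tag{8}$$

*Proof.* Put $E=e^{-hA_0}$ and $W=\int_{-h}^0e^{A_0\sigma}d\sigma$. The rows of $O$ are $cWE^{i-1}$. By the Cayley–Hamilton theorem, $OE=\Gamma_0O$, where $\Gamma_0$ is the companion matrix of the characteristic polynomial of $E$. This matrix is invertible, and (a) holds with $\Gamma=\Gamma_0^{-1/h}$.

By the choice of $h$, the matrix $W$ is invertible and $-hA_0$ is the principal logarithm of $E$. Hence $A_0$ and $W^{-1}$ are polynomials in $E$, and they leave $\ker O$ invariant. For $\eta\in\ker O$ we get $c\eta=cW(W^{-1}\eta)=0$. By detectability, $\ker O$ lies in the stable subspace of $A_0$.

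Fix $p$, and take $\lambda_0>0$ so small that $A_0+\lambda_0I$ is Hurwitz on that subspace. On the complementary spectral subspace, $-(A_0+\lambda_0I)$ is Hurwitz. Solving a Lyapunov equation on each block gives a symmetric matrix $\Pi$, positive definite on the stable subspace, such that

$$\Pi(A_0+\lambda_0I)+(A_0+\lambda_0I)^T\Pi\le-2I.$$

With $\delta_0=1/(2|\Pi|)$, the function $V=\eta^T\Pi\eta$ satisfies $\dot V\le-2\lambda_0V+|\Pi|^2d^2$. Therefore

$$V(T)\le|\Pi|e^{-2\lambda_0T}|\eta(0)|^2+|\Pi|^2d^2/(2\lambda_0).$$

Since $\Pi$ is positive definite on $\ker O$, the matrix $\Pi+kO^TO$ is positive definite for large $k$. This proves (8) for the given $p$.

By continuity of $A_0$ and $O$, the statement remains true near $p$ with $\delta_0/2$ and $2k_1$ in place of $\delta_0$ and $k_1$. A finite covering of $\mathcal P$ completes the proof. $\square$

### 2.4 High-Gain Observer

The reference will be tracked by a linear controller with a high-gain observer [16]. The following fact is standard.

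**Lemma 3.** *Given $0<g_1\le g_2$, there are a row $F$, a column $H$ and $k>0$ with the following property. For every $\varepsilon>0$ and every measurable $g(t)\in[g_1,g_2]$, the solutions of*

$$\varepsilon\dot e=Ae+B(-gF\zeta+d_1),\qquad \varepsilon\dot\zeta=A\zeta+H(Ce-C\zeta+d_2)\tag{9}$$

*satisfy*

$$|e(t)|+|\zeta(t)|\le k\Big(|e(0)|+|\zeta(0)|+\sup_{[0,t]}(|d_1|+|d_2|)\Big).$$

*Proof.* Rescale time so that $\varepsilon=1$. Let $P>0$ solve $A^TP+PA-PBB^TP+I=0$, and put $F=B^TP/g_1$. Then $P(A-gBF)+(A-gBF)^TP\le-I$.

Choose $\alpha\in\mathbb R^\rho$ so that $\Lambda=A-\alpha C$ is Hurwitz, and let $P_0\Lambda+\Lambda^TP_0=-I$. For $0<\varepsilon_0\le1$, put $H_i=\alpha_i/\varepsilon_0^i$ and $\chi_i=(e_i-\zeta_i)/\varepsilon_0^{\rho-i}$. When $d_1=d_2=0$ we have $\dot\chi=\Lambda\chi/\varepsilon_0-gBF\zeta$, and $V=e^TPe+\chi^TP_0\chi$ satisfies

$$\dot V\le-|e|^2-|\chi|^2/\varepsilon_0+k|\chi|(|e|+|\chi|),$$

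with $k$ independent of $\varepsilon_0$. Fix $\varepsilon_0$ so that this form is negative definite. The inputs add at most $k\sqrt V(|d_1|+|d_2|)$ to $\dot V$, and the estimate follows. $\square$

## 3. Main Result

### 3.1 Output Feedback

The controller generates a reference by $\dot r=Ar+Bv$ and uses two maneuvers, each lasting one time unit.

- A *return* applies the minimum-energy input that takes $r$ from its current value $r_*$ to zero. During a return, $|r|+|v|\le k_2|r_*|$, where $k_2$ depends only on $\rho$.
- A *rest* keeps $r=0$ and $v=0$.

The controller works in cycles and erases its memory after each one. A cycle has two stages.

**Start-up.** Apply $u=0$ for $\rho\varepsilon^\rho$ time units. Let $Y$ be the polynomial of degree at most $\rho-1$ that interpolates $y$ at the times $0,\varepsilon^\rho,\dots,(\rho-1)\varepsilon^\rho$. At time $\rho\varepsilon^\rho$, set $r=(Y,\dot Y,\dots,Y^{(\rho-1)})$ and $\zeta=0$. For the remainder of the cycle apply

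$$u=-F\zeta,\qquad \varepsilon\dot\zeta=A\zeta+H\left[\varepsilon^{-\rho}(y-Cr)-C\zeta\right].\tag{10}$$

A return completes the start-up. From now on, time within a cycle is counted from the end of this return, so that $r(0)=0$.

**Supervision.** A supervisor chooses $v$. At the end $t_j$ of each rest it receives the *reading* $z_j\in\mathbb R^m$ with components

$$-\int_{t_j-ih}^{t_j-(i-1)h}u(t)\,dt,\qquad i=1,\dots,m.\tag{11}$$

Let $\eta(t;p',\theta')$ solve the first equation of (5) with parameter $p'$, initial value $\theta'$ and the reference generated so far. The pair $(p',\theta')$ predicts the reading

$$Z_j(p',\theta')=O(p')\eta(t_j;p',\theta').$$

The design parameters of the supervisor are $\kappa>0$, radii $R_j$, and positive integers $N$ and $T_j$. It begins with a rest, so $t_0=1$. At time $t_j$ it acts as follows.

1. It computes
$$J_j=\min_{p'\in\mathcal P,\ \theta'\in\mathbb R^m}\Big\{|\theta'|+N\max_{i\le j}|z_i-Z_i(p',\theta')|\Big\}\tag{12}$$
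and selects a minimizer $(p_j,\theta_j)$.
2. It ends the cycle if $j=N$, or if $j\ge1$ and $|z_j|\le\kappa J_j$.
3. Otherwise it performs a *round*. For $T_j$ time units it applies the input that Assumption 2, with radius $R_j$, provides for the parameter $p_j$ and the state $\eta(t_j;p_j,\theta_j)$. A return and a rest follow, so $t_{j+1}=t_j+T_j+2$.

If the state in item 3 has norm larger than $R_j$, the cycle ends. This will not happen in the analysis below.

The memory is finite, since the triples $(z_i,p_i,\theta_i)$ determine the reference. Under the hypothesis of Lemma 1, the steering input is generated by a copy of (5) under state feedback.

### 3.2 Exponential Stabilization

By a *causal output feedback* we mean any rule that determines $u(t)$ from the restriction of $y$ to $[0,t]$.

**Theorem 1.** *Under Assumption 1, the following statements are equivalent.*

*(i) Assumptions 2 and 3 hold.*

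*(ii) For every $R>0$ there are a causal output feedback and $K,\lambda>0$ such that, for every admissible plant with $w=0$ and $|x(0)|\le R$, the closed-loop solutions exist on $[0,\infty)$ and satisfy $|x(t)|+|u(t)|\le Ke^{-\lambda t}|x(0)|$.*

*(iii) For every $R>0$ there are parameters of the controller of Section 3.1, and $K,\lambda,\bar w>0$, with the following property. For every admissible plant, $|x(0)|\le R$ and $\|w\|\le\bar w$, the closed-loop solutions exist on $[0,\infty)$ and satisfy*

$$|x(t)|+|u(t)|\le K\left(e^{-\lambda t}|x(0)|+\|w\|\right).\tag{13}$$

*Here $t=0$ is the beginning of the first cycle.*

**Remark 3.** Statement (i) does not involve $M$. The size of the unknown nonlinearities affects the controller gains and the constants in (13), but not the solvability of the problem. The parameter $p$ need not be identifiable.

### 3.3 Proof of Theorem 1

Clearly (iii) implies (ii).

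Suppose (ii) holds. For $p\in\mathcal P$, consider the admissible plant $f=c(p)\eta$, $g=1$. Its closed-loop solution from $(\theta,0)$ gives (6), with a larger $K$, if we take $r=\xi$ and $v=c(p)\eta+u$.

The solution from $x(0)=0$ shows that the controller responds to $y\equiv0$ with $u\equiv0$. If $\theta$ is unobservable for $(A_0,c)$, then $x(t)=(e^{A_0t}\theta,0)$ is therefore a closed-loop solution. It must tend to zero when $|\theta|\le R$, which proves Assumption 3. Thus (ii) implies (i).

To prove that (i) implies (iii), we first show that the plant imitates (5).

**Lemma 4.** *For each $R>0$ there is $k_0\ge1$ such that, given any $S,\bar T,\tau>0$, one can choose $F,H,\varepsilon$ and $\nu,K>0$ with the following property. Let the plant be admissible, let $0<s\le R$ and $\|w\|\le\nu s$, and let $|x|\le s$ at the beginning of a cycle. Then $|x|\le k_0s$ during the start-up.*

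*Let $\theta$ be the value of $\eta$ at the end of the start-up. On every interval $[0,T]\subset[0,\bar T]$ on which $|r|+|v|\le Ss$, the solution exists and*

$$|x(t)-(\eta(t;p,\theta),r(t))|\le\tau s,\qquad |z_j-Z_j(p,\theta)|\le\tau s\quad(t_j\le T).\tag{14}$$

*Moreover, $|x|+|u|\le Ks$ on this interval and during the start-up.*

*Proof.* Put $\nu=\varepsilon^{\rho^2}$. The constants below do not depend on $s$, on the plant, or on $\varepsilon\le1$, which is chosen last.

While $u=0$ and $|x|\le2R$, we have $|\dot x|\le k(|x|+|w|)$. For small $\varepsilon$ it follows that $|x|\le2s$ and $|\dot\xi_\rho|\le ks$ during the sampling.

Consider the Taylor polynomial of $\xi_1$ of degree $\rho-1$ at the end of the sampling interval. At the interpolation nodes it differs from $Y$ by at most $k\varepsilon^{\rho^2}s$. The nodes have spacing $\varepsilon^\rho$, so the $i$th derivatives of the two polynomials differ by at most $k\varepsilon^{\rho(\rho-i)}s$ on that interval. Hence $|\xi-r|\le k\varepsilon^\rho s$ when (10) is switched on. At that moment $|r|\le3s$ for small $\varepsilon$, and the scaled errors

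$$e_i=(\xi_i-r_i)/\varepsilon^{\rho+1-i}$$

satisfy $|e|\le ks$.

Follow the solution as long as $|\xi-r|\le s$. During the first return, $|\xi|\le(3k_2+1)s$. Since (1) is linear in $\eta$ and $\phi_0(0,p)=0$, Gronwall's inequality gives $|x|\le k_0s$, with $k_0$ depending only on $R$. Afterwards $|\xi|\le(S+1)s$, and in the same way $|x|\le K_1s$, where $K_1\ge k_0$ depends only on $R,S,\bar T$.

Choose $F$ and $H$ from Lemma 3 for the interval $[1/M(K_1R),M(K_1R)]$. The pair $(e,\zeta)$ satisfies (9) with

$$d_1=f+w_2-v,\qquad d_2=\varepsilon^{-\rho}w_3,$$

and both inputs are bounded by $ks$. Consequently

$$|u|\le ks,\qquad |\xi-r|\le\varepsilon|e|\le k\varepsilon s.\tag{15}$$

For small $\varepsilon$ the equality $|\xi-r|=s$ is never reached. The solution therefore exists, and these bounds hold, on the whole interval. Another application of Gronwall's inequality gives $|\eta(t)-\eta(t;p,\theta)|\le k\varepsilon s$.

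During a rest, $|\xi|\le k\varepsilon s$ and

$$b(u+c\eta)=\dot\xi_\rho-(f-bc\eta)-(g-b)u-w_2.$$

By (4) and (15), the integral of the right-hand side over any part of the rest has modulus at most $k\varepsilon s$. Since $\eta(\cdot;p,\theta)$ solves $\dot\eta=A_0\eta$ during the rest, (7) and (11) give $|z_j-Z_j(p,\theta)|\le k\varepsilon s$. Taking $\varepsilon$ small proves (14). $\square$

We can now study the supervisor alone. An *$(s,\tau)$-run* is an execution of the supervisor in which, for some $p\in\mathcal P$ and $|\theta|\le s$, every reading satisfies $|z_j-Z_j(p,\theta)|\le\tau s$.

**Lemma 5.** *Given $\bar R>0$ and $0<\mu<1$, there are supervisor parameters and $S,\tau>0$ such that every $(s,\tau)$-run with $0<s\le\bar R$ satisfies $|r|+|v|\le Ss$ and ends at a time $t_j$ with $|\eta(t_j;p,\theta)|\le\mu s$.*

*Proof.* Put $\kappa=\mu/(4k_1)$, and consider any $N$ and any $\tau\le\min\{1/N,\kappa\}$. The sequence $J_j$ is nondecreasing, and inserting $(p,\theta)$ in (12) gives

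$$|\theta_j|\le J_j\le2s.\tag{16}$$

Set $J_{-1}=0$. The constants with subscript $j$ introduced below do not depend on $N$, $\tau$, $s$ or the run.

*Step 1: choice of $R_j$ and $T_j$ for all $j\ge0$.* Suppose the earlier parameters have been chosen so that

$$|r|+|v|\le S_jJ_{j-1}\quad\text{on }[0,t_j].\tag{17}$$

This is trivial for $j=0$. Gronwall's inequality gives $a_j$ such that

$$|\eta(t;p',\theta')|\le a_j(|\theta'|+J_{j-1})\quad\text{on }[0,t_j]\tag{18}$$

for all $p'\in\mathcal P$ and all $\theta'$. Take $R_j=4a_j\bar R$, so that item 3 of the supervisor can always be carried out.

Apply (6) during the steering, and Gronwall's inequality during the return and the rest. This gives $K_j,\lambda_j'>0$, independent of $T_j$, such that

$$|\eta(t;p_j,\theta_j)|+|r(t)|+|v(t)|\le K_jJ_je^{-\lambda_j'(t-t_j)}\quad\text{on }[t_j,t_{j+1}].\tag{19}$$

In particular, (17) holds for $j+1$ with $S_{j+1}=\max\{S_j,K_j\}$.

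On $[0,t_{j+1}]$, the trajectory $\eta=\eta(\cdot;p,\theta)$ satisfies

$$|\dot\eta-A_0(p)\eta|\le L_j|r|(1+|\eta|)\tag{20}$$

for some $L_j$. By (16) and (19), there is $T_j'$, independent of $T_j$, such that

$$L_j|r(t)|\le\min\{\delta_0,\kappa s/(2k_1)\}\quad\text{for }t_j+T_j'\le t\le t_{j+1}.$$

Also, $|\eta(t_j+T_j')|/s$ is bounded independently of $T_j\ge T_j'$. Apply (8) on $[t_j+T_j',t_{j+1}]$, and use (19) at $t_{j+1}$. For a sufficiently large integer $T_j$ we obtain

$$|\eta(t_{j+1};p,\theta)|\le\kappa s+k_1|Z_{j+1}(p,\theta)|,\tag{21}$$
$$|Z_{j+1}(p_j,\theta_j)|\le\kappa J_j/2.\tag{22}$$

This completes the recursion.

*Step 2: reduction to runs that fail every test.* By (21), it suffices to show that the last reading satisfies $|z_j|\le2\kappa s$. Indeed, we then have

$$|\eta(t_j;p,\theta)|\le\kappa s+3k_1\kappa s\le\mu s.$$

By (16), the required bound holds whenever $|z_j|\le\kappa J_j$. It remains to consider *exhausting* runs, those in which

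$$|z_j|>\kappa J_j,\qquad 1\le j\le N.\tag{23}$$

By (17), (18), (20) and variation of constants, $\eta(t_j;p,\theta)$ differs from $e^{A_0(t_j-1)}\eta(1;p,\theta)$ by at most $a_j'J_{j-1}$. Since $t_j$ is an integer, Lemma 2(a) gives

$$|Z_j(p,\theta)-\Gamma(p)^{t_j-1}Z_0(p,\theta)|\le|O(p)|a_j'J_{j-1}.$$

Moreover, $|z_0|\le|Z_0(p_0,\theta_0)|+J_0/N\le kJ_0$. Hence $|z_j|\le a_j''(J_{j-1}+\tau s)$ for $j\ge1$. Together with (23), this yields by induction

$$J_j+|z_j|\le G_j(J_0+\tau s),\qquad 0\le j\le N,\tag{24}$$

in every exhausting run.

*Step 3: for some $N$, every exhausting run has $J_0\le\tau s$.* The claim is meant for all $\tau\le\min\{1/N,\kappa\}$ and all $s\le\bar R$. Suppose it is false, and for each $N$ choose an exhausting run with $J_0>\tau s$. Define

$$\Phi_i^N(p',\vartheta)=\frac{Z_i(p',J_0\vartheta)-z_i}{J_0},\qquad \pi_j^N=(p_j,\theta_j/J_0).$$

By (16) and (24), $\pi_j^N$ lies in the compact set $\mathcal P\times\{|\vartheta|\le2G_j\}$. From (12) and (22)–(24),

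$$|\Phi_i^N(\pi_j^N)|\le2G_j/N\quad(i\le j\le N),\qquad |\Phi_{j+1}^N(\pi_j^N)|\ge\kappa/2\quad(j<N).\tag{25}$$

The function $X=\eta(\cdot;p',J_0\vartheta)/J_0$ solves

$$\dot X=A_1(r,p')X+\phi_0(r,p')/J_0,\qquad X(0)=\vartheta.$$

On $[0,t_i]$ we have $|r|\le2S_i\bar R$ and $|r|/J_0\le2S_iG_i$. Thus the matrix and the forcing term are affine in $p'$, with coefficients bounded independently of $N$. Also $|z_i|/J_0\le2G_i$. It follows that $\Phi_i^N$ extends to an entire function on $\mathbb C^l\times\mathbb C^m$, affine in $\vartheta$. For fixed $i$, these functions are bounded on compact sets uniformly in $N$.

By Montel's theorem and a diagonal argument, there is a subsequence along which all $\Phi_i^N$ converge locally uniformly and all $\pi_j^N$ converge. By (25), the limits satisfy

$$\Phi_i(\pi_j)=0\quad(i\le j),\qquad \Phi_{j+1}(\pi_j)\ne0,\qquad j=0,1,2,\dots\tag{26}$$

Let $\mathcal O$ be the ring of germs of holomorphic functions along a closed polydisc containing $\mathcal P$. Frisch's theorem [17, Théorème I.9] states that this ring is Noetherian. By Hilbert's basis theorem, so is $\mathcal O[\vartheta]$.

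Let $I_j\subset\mathcal O[\vartheta]$ be the ideal generated by the components of $\Phi_0,\dots,\Phi_j$. By (26), every element of $I_j$ vanishes at $\pi_j$, while some element of $I_{j+1}$ does not. The ideals form an infinite strictly increasing chain, a contradiction.

*Step 4: conclusion.* Fix this $N$, and put $\tau=\min\{1/N,\kappa,\kappa/G_N\}$. In an exhausting run, (24) gives $|z_N|\le2G_N\tau s\le2\kappa s$, as Step 2 requires. By (16) and (17), we may take $S=2S_N$. $\square$

We now finish the proof of the theorem. Given $R$, take $k_0$ from Lemma 4. Apply Lemma 5 with $\bar R=k_0R$ and $\mu=1/(4k_0)$. Then apply Lemma 4 with $(k_0S,\,t_N,\,\min\{\tau,1/4\})$ in place of $(S,\bar T,\tau)$.

Let a cycle begin with $|x|\le s\le R$ and $\|w\|\le\nu s$. We claim that the supervisor executes a $(k_0s,\tau)$-run. The first reading has the required accuracy by (14). Suppose $z_0,\dots,z_j$ do. They can be completed to a run by supplying exact readings, so Lemma 5 gives $|r|+|v|\le k_0Ss$ up to the next reading. By (14), that reading is accurate too, and the claim follows.

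Thus $|x|+|u|\le Ks$ throughout the cycle. At its end $r=0$, and

$$|x|\le\mu k_0s+s/4=s/2.$$

Each cycle lasts between $1$ and $t_N+\rho+1$ time units. In cycle number $n=0,1,\dots$ we may take $s=\max\{2^{-n}|x(0)|,\|w\|/\nu\}$, or an arbitrarily small $s$ if this maximum is zero. This proves (13), after enlarging $K$, with $\bar w=\nu R$ and $\lambda=\ln2/(t_N+\rho+1)$. $\square$

### 3.4 Asymptotic Stabilization

Theorem 1 of [9] also covers state feedback that is not exponentially stabilizing. We treat this case with a different supervisor and with parameters that change from cycle to cycle.

**Theorem 2.** *Let Assumptions 1 and 3 hold, let $w=0$, and let $A_1$ be independent of $p$. Suppose Assumption 2 holds with the right-hand side of (6) replaced by $\beta(|\theta|,t)$, for one function $\beta\in\mathcal{KL}$. Then for every $R>0$ there is a causal output feedback such that, for all admissible plants and $|x(0)|\le R$, the solutions exist on $[0,\infty)$ and*

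- *$x(t)\to0$ as $t\to\infty$, uniformly in the plant and in $x(0)$;*
- *$\sup_{t\ge0}|x(t)|\to0$ as $x(0)\to0$, uniformly in the plant.*

**Remark 4.** For the systems of Remark 2, a stabilizing state feedback $u=\gamma(x)$ yields the feedback $v=f+g\gamma$ for (5). Global asymptotic stability then gives the steering hypothesis of Theorem 2. If the stability is also locally exponential, Lemma 1 gives Assumption 2. On this class, both stabilization statements of [9, Theorem 1] therefore have counterparts without the ISS condition, with detectability in place of the Riccati bounds, and with the uncertainty (4). The gains in Theorem 2 need not remain bounded as $t\to\infty$.

### 3.5 Proof of Theorem 2

Take $k_0$ from Lemma 4, and put $\mu=1/(4k_0)$ and $\kappa=\mu/(4k_1)$. For each fixed $s>0$ we construct a supervisor and a tolerance $\tau(s)\le\kappa$ whose $(s,\tau(s))$-runs have three properties:

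1. They end with $|\eta(\cdot;p,\theta)|\le\mu s$.
2. They last at most $\bar T(s)<\infty$.
3. They satisfy $|\eta(\cdot;p,\theta)|+|r|+|v|\le\alpha(s)<\infty$, where $\alpha(s)\to0$ as $s\to0$.

*The supervisor and property 1.* Fix $t_0\ge1$ with $k_1e^{-\lambda_0t_0}\le\kappa$. Keep $r=0$ until $t_0$, take the reading $z_0$, and end the cycle if $|z_0|\le\kappa s$. In that case (8) gives property 1.

Otherwise, at time $t_j$ form the compact set

$$\Theta_j=\{\pi=(p',\theta'):\ p'\in\mathcal P,\ |\theta'|\le s,\ |z_i-Z_i(\pi)|\le\tau s\ \text{ for }i\le j\}.$$

In a run it contains $(p,\theta)$; if it is empty, end the cycle. Select $\pi_j\in\Theta_j$ and the corresponding steering input. Let $Z^T(\pi)$ be the reading that $\pi$ predicts after a round with steering time $T$. The function

$$\Delta(T)=\max_{\pi\in\Theta_j}|Z^T(\pi)-Z^T(\pi_j)|$$

is continuous.

Choose $T_j$, depending only on $s$ and $j$, so that a round with steering time $T_j$ gives (21) and $|Z^{T_j}(\pi_j)|\le\kappa s$. The argument of Step 1 applies. Indeed, the earlier steering times are at most $T_0,\dots,T_{j-1}$, so the predicted states at $t_j$ are bounded in terms of $s$ and $j$, and $\beta$ supplies the uniform decay used there.

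If $\Delta<\kappa s$ on $[0,T_j]$, perform the round with steering time $T_j$ and end the cycle. Then $|Z_{j+1}(p,\theta)|\le2\kappa s$, and (21) gives property 1. Otherwise perform a *test round*, whose steering time is the least $T$ with $\Delta(T)\ge\kappa s$, and continue.

*Property 2.* Since $A_1$ is independent of $p$, the components of each $Z_i$ are polynomials of degree at most two in $\pi$. Let $n_0$ be the dimension of the space of such polynomials. We claim that, for small $\tau$, there are at most $n_0$ test rounds.

If not, take runs with at least $n_0+1$ test rounds and $\tau\to0$. Let $\pi_j'\in\Theta_j$ attain the maximum defining $\Delta$ in round $j$. For fixed $s$, the coefficients of $Z_0,\dots,Z_{n_0+1}$ are bounded. Passing to a convergent subsequence, we obtain for $0\le j\le n_0$

$$Z_i(\pi_j)=Z_i(\pi_j')\quad(i\le j),\qquad Z_{j+1}(\pi_j)\ne Z_{j+1}(\pi_j').$$

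The span of the components of $Z_0,\dots,Z_j$ would then increase strictly $n_0+1$ times, which is impossible. This determines $\tau(s)$ and bounds the number of rounds by $n_0+1$, independently of $s$.

*Property 3.* Finiteness of $\alpha(s)$ follows from property 2. Write $o(1)$ for quantities that tend to zero with $s$, uniformly over runs. We show by induction that $r$, $v$ and $\eta(\cdot;\pi)$, for $\pi\in\Theta_j$, are $o(1)$ on $[0,t_j]$. This holds for $j=0$ because $t_0$ is independent of $s$.

Assume it holds for $j$. By the bound $\beta$, the quantities $r$, $v$ and $Z^{T'}(\pi_j)$ in the next round are $o(1)$, uniformly in the steering time $T'$. Let $T$ be the steering time actually used. If $T>0$, then $\Delta(T')\le\kappa s$ for all $T'\le T$, so $Z^{T'}(\pi)=o(1)$ on $\Theta_j$.

Fix $\pi=(p',\theta')\in\Theta_j$ and put $\eta_*=\eta(t_j+T';\pi)$. Variation of constants over a return and a rest gives

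$$|Z^{T'}(\pi)-\Gamma(p')^2O(p')\eta_*|\le o(1)(1+|\eta_*|).$$

Since $\Gamma^{-1}$ is bounded on $\mathcal P$, we have $|O(p')\eta_*|\le o(1)(1+|\eta_*|)$. For small $s$, estimate (8) applies on $[t_j,t_j+T']$ with $d=o(1)$. It yields $|\eta_*|\le o(1)(1+|\eta_*|)$, and hence $\eta_*=o(1)$.

Gronwall's inequality covers the last two time units of the round, and also the case $T=0$. Since $\Theta_{j+1}\subset\Theta_j$, the induction step is complete. There are at most $n_0+1$ steps, so property 3 follows.

*The closed loop.* Put $s_n=2^{-n}R$. In cycle $n$, use the supervisor for $s=k_0s_n$. Use the loop (10) that Lemma 4 provides for the reference bound $\alpha(s)/s_n$, the horizon $\bar T(s)$ and the accuracy $\min\{\tau(s),1/4\}$.

As in Section 3.3, $|x|\le s_n$ at the beginning of cycle $n$. During that cycle,

$$|x|\le k_0s_n+\alpha(k_0s_n),\tag{27}$$

and the right-hand side tends to zero as $n\to\infty$. With property 2, this proves uniform convergence.

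For stability, fix a neighborhood of the origin. By (27), the state lies in it from some cycle $n_1$ onward, whatever the initial state with $|x(0)|\le R$.

In each of the first $n_1$ cycles the reference is zero on $[0,t_0]$, so Lemma 4 applies there at every smaller scale $s'$. If such a cycle begins with $|x|\le s'$, then $|x|\le ks'$ up to $t_0$ and $|z_0|\le ks'$. For small $s'$ the cycle therefore ends at $t_0$. By induction, $|x|\le k^{n_1}|x(0)|$ during these cycles when $x(0)$ is small enough. This proves stability. $\square$

## 4. Example

Take the family

$$\dot\eta=p_1\xi+p_2\eta\cos\xi,\qquad \dot\xi=\xi^2+p_3\eta+\delta(t,x)\xi+u,\qquad y=\xi.\tag{28}$$

The unknown function $\delta$ is measurable in $t$, continuous in $x$, and satisfies $|\delta|\le D$. The parameter $p$ lies in any compact set on which $p_1p_3\ne0$, so the signs of its components may be unknown. The plant is non-minimum phase when $p_2>0$. The example of [9] is the case $p=(1,1,1)$, $\delta=0$.

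Assumptions 1 and 3 hold with $b=1$, $c=p_3$ and $M(\sigma)=1+D+\sigma$. To check Assumption 2, put

$$q=(1+|p_2|)/p_1,\qquad \sigma=r+q\eta,\qquad v=-q(p_1r+p_2\eta\cos r)-p_1\eta-\sigma.$$

Along (5) we have $\frac{d}{dt}(\eta^2+\sigma^2)\le-2(\eta^2+\sigma^2)$, so Lemma 1 applies. By Theorem 1, the family (28) is semi-globally exponentially stabilizable for every $D$.

Smooth time-invariant controllers, in contrast, fail once $D>1$, even locally and for constant $\delta$. The proof uses the conformal mapping method of Khargonekar and Tannenbaum [18].

**Proposition 1.** *Let $p=(1,1,1)$. Let $\dot\zeta=G(\zeta,y)$, $u=U(\zeta,y)$ be a finite-dimensional $C^1$ controller with $G(\zeta^*,0)=0$ and $U(\zeta^*,0)=0$. If $(x,\zeta)=(0,\zeta^*)$ is Lyapunov stable for every constant $\delta\in[-D,D]$, then $D\le1$.*

*Proof.* We may assume $D>0$. Let $s$ denote the Laplace variable. Write the transfer function of the linearized controller as $n_c/d_c$, where $d_c$ is its characteristic polynomial. The linearized closed loop has the characteristic polynomial

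$$\chi_\delta=\chi_0-\delta(s-1)d_c,\qquad \chi_0=(s^2-s-1)d_c-(s-1)n_c.$$

Stability excludes zeros of $\chi_\delta$ in $\operatorname{Re}s>0$. Hence $Q=(s-1)d_c/\chi_0$ is holomorphic there and omits all real values of modulus at least $1/D$. Since $\chi_0(1)=-d_c(1)\neq0$, we have $Q(1)=0$ and $Q'(1)=-1$.

The map $\psi(\omega)=2\omega/[D(1+\omega^2)]$ takes the unit disc conformally onto the plane with those real values removed. Therefore

$$\omega\mapsto\psi^{-1}\left(Q\left(\frac{1+\omega}{1-\omega}\right)\right)$$

maps the disc into itself and fixes the origin. Its derivative at the origin is $-D$, so the Schwarz lemma gives $D\le1$. $\square$

The proposition covers the controller of [9] with constant Kalman weights, when the Riccati solution is counted as a controller state. The robustness in Theorem 1 therefore cannot be obtained by retuning its constants.

## 5. Conclusions

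For normal forms that are linear in the internal state and satisfy Assumption 1, we characterized semi-global exponential stabilizability by output feedback. Exponential steering of the auxiliary system and detectability at the origin are necessary and sufficient, however large the unknown nonlinearities in (4) may be. With asymptotic steering and a known matrix $A_1$, asymptotic stabilization is still possible.

These are existence results. The bound $N$ comes from a compactness argument, the fit (12) is generally nonconvex, and the transients may be large and the tolerated noise small. Quantitative bounds, and internal dynamics that are nonlinear in $\eta$, are left open.
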